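# On the Width of One-Hidden-Layer Networks for Element Distinctness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking neurons are often compared with conventional ones through element distinctness, the task of deciding whether two of $M$ spike times coincide. One spiking neuron solves this task. Maass, and later Zhang et al. in their study of stochastic spiking neurons, showed that a sigmoidal network needs at least about $M/2$ hidden neurons. This work determines how far that bound can be raised when the network has one hidden layer and a linear output, and must approximate the answer to a small constant error. Times within distance 1 count as coinciding, times at distance at least 2 count as distinct, and the target takes values in $[0,1]$ in between. On a time window of length $6M^5$, the required width is
$$\exp\big(\Theta(M^{2/3}\ln^{1/3}M)\big).$$
We prove that (1) the lower bound holds in mean square under a fixed distribution, for every such target, all locally bounded activations, and unrestricted weights; and (2) the upper bound holds in the uniform norm, for an explicit continuous target and every monotone sigmoidal activation. The power $M^{2/3}$ is the known approximate degree of element distinctness. The fractional power of the logarithm requires new arguments in both directions.

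## 1 Introduction

A spiking neuron reacts to the relative timing of its inputs. In particular, it can detect that two input spikes arrive at nearly the same moment, whichever two they are. Maass [16] turned this observation into a separation: one spiking neuron computes element distinctness on $M$ inputs, whereas a sigmoidal network needs linearly many hidden neurons.

Zhang et al. [24, Section 5.2] carry the comparison over to stochastic spiking neurons and phrase it as mean-square approximation under a probability measure. Their lower bound for sigmoidal networks is $(M-6)/2$. Their universal approximation theorems concern one hidden layer followed by a linear output. It is therefore natural to ask how wide a conventional network of that architecture has to be.

We answer this question up to a constant factor in the exponent. Throughout, let
$$\gamma_M=M^{2/3}\ln^{1/3}M .$$
The contributions are the following.

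- **A Lower Bound for Arbitrary Activations and Weights.**
  - There is a distribution on $[0,6M^5]^M$ under which a network with one hidden layer and a linear output needs $\exp(\Omega(\gamma_M))$ neurons to reach mean square error $1/300$. The activations need only be measurable and locally bounded. See Theorem 1.
  - The main step is a lower bound $\exp(\Omega(\gamma_M))$ on the Fourier $\ell_1$ norm of bounded approximations to discrete element distinctness. See Theorem 2.
- **A Matching Construction.**
  - On any time window of polynomial length, $\exp(O(\gamma_M))$ sigmoidal neurons approximate an explicit element distinctness function uniformly, to any fixed accuracy. See Theorem 3.
  - The main step is a discrete approximation of Fourier $\ell_1$ norm $\exp(O(\gamma_M))$. See Theorem 4.

The restriction on the architecture is essential. With a nonlinear output or a second hidden layer, $O(M^2)$ neurons suffice, and we claim no improvement for such networks.

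Section 2 fixes notation. Section 3 states the problem and reviews earlier work. Sections 4 and 5 present the two bounds, and Section 6 concludes. Full proofs are in the appendix.

## 2 Notations

Let $[N]=\{1,\dots,N\}$, $\mathrm e(t)=e^{2\pi \mathrm i t}$, and $\mathbb Z_Q=\mathbb Z/Q\mathbb Z$. Let $\mathcal B(r)$ be the Euclidean ball of radius $r$ about the origin. A *collision* of a vector $x$ is a pair $i<j$ with $x_i=x_j$. All statements concern sufficiently large $M$, and implied constants are absolute unless stated otherwise.

For a function $F$ on $\mathbb R^M$, $\mathbb Z^M$ or $\mathbb Z_Q^M$, the *spectral norm* $\|F\|_A$ is the least total variation of a complex measure $\lambda$ with $F(x)=\int \mathrm e(\xi^\top x)\,d\lambda(\xi)$. On $\mathbb Z_Q^M$ it is the sum of the absolute values of the Fourier coefficients. The norm is submultiplicative, and it does not increase under averaging or affine substitutions. On the discrete groups, the indicator of a coset of a subgroup has norm 1.

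Let $\Lambda(t)=\max(0,1-|t|)$. The *random rounding* $\operatorname{rd}(t)$ equals the integer $z$ with probability $\Lambda(t-z)$. Coordinates of a vector are rounded independently. Two independent roundings of the same number agree with probability at least $1/2$.

**Lemma 1.**
*(a) For $F$ on $\mathbb Z^M$, the function $x\mapsto\mathbb E F(\operatorname{rd}(x))$ on $\mathbb R^M$ has spectral norm at most $\|F\|_A$.*
*(b) For $F$ on $\mathbb R^M$, the function $x\mapsto\mathbb E F(x-Q\operatorname{rd}(x/Q))$ on $\mathbb Z_Q^M$ has spectral norm at most $\|F\|_A$.*

*Proof.* Poisson summation gives
$$\mathbb E\,\mathrm e(\xi\operatorname{rd}(t))=\sum_{m\in\mathbb Z}\widehat\Lambda(\xi+m)\,\mathrm e((\xi+m)t).$$
The coefficients are nonnegative, and setting $t=0$ shows that they sum to 1. Both operations therefore send a character to a convex combination of characters. $\square$

We write $T_k$ for the Chebyshev polynomial of degree $k$, and use three classical facts.

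- **(P1)** A polynomial of degree $k$ bounded by 1 on an interval of length $l$ has derivative at most $2k^2/l$ in absolute value there.
- **(P2)** If a polynomial of total degree $k$ is bounded by 1 on $[0,1]$ or $[0,1]^2$, the absolute values of its coefficients sum to $e^{O(k)}$.
- **(P3)** A trigonometric polynomial of degree $k$ bounded by 1 on $\mathbb R$ is bounded by $e^{k|\operatorname{Im}\theta|}$ at $\theta\in\mathbb C$.

## 3 Element Distinctness and Approximation Complexity

**Target Functions.** For spike times $x\in\mathbb R^M$, let $\Delta(x)=\min_{i<j}|x_i-x_j|$. An *element distinctness function* is a measurable $g:\mathbb R^M\to[0,1]$ such that
$$g(x)=1\ \text{ if }\Delta(x)\le1,\qquad g(x)=0\ \text{ if }\Delta(x)\ge2 .$$
The definitions in [16, 24] require the value 1 only at exact equality. We require it at nearby times too, so that the condition is meaningful under distributions with a density. The simplest continuous example is
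$$g^*(x)=\min\{1,\max\{0,2-\Delta(x)\}\}.$$

**One Spiking Neuron.** Consider the leaky integrate-and-fire neuron of [24] with truncated stochastic excitation. It starts at potential $u=0$, never fires while $u<u_\theta$, and fires surely once $u\ge u_{\rm firing}$. Let each input spike raise $u$ by 1, and choose $\tau_m=1/\ln2$, $u_\theta=4/3$, and $u_{\rm firing}=3/2$.

If $\Delta(x)\ge2$, then $u<\sum_{j\ge0}4^{-j}=4/3$ at all times. If $\Delta(x)\le1$, then either the neuron fires earlier, or the second spike of a closest pair brings $u$ to at least $3/2$. Thus the probability that this neuron fires is an element distinctness function.

**Networks.** A *network of width $N$* is a function
$$f(x)=\sum_{k\in[N]}\sigma_k(w_k^\top x),\qquad w_k\in\mathbb R^M,\tag{1}$$
where each $\sigma_k:\mathbb R\to\mathbb R$ is Borel measurable and bounded on bounded sets. Biases and output weights are absorbed into the $\sigma_k$. A *sigmoid* is a nondecreasing function $\sigma$ with limits 0 and 1. A *$\sigma$-network* has $\sigma_k(t)=a_k\sigma(t+b_k)$.

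Two ramp sigmoids per pair $(i,j)$ produce a trapezoid in $x_i-x_j$. The sum of these trapezoids, clipped at 1, is an element distinctness function. So the whole difficulty for (1) lies in doing without the final clipping.

**Earlier Bounds.** The linear bounds of [16, 24] rest on a shattering theorem of Sontag [22] and apply at every depth. Li et al. [12] give recent bounds for sigmoidal circuits on Boolean inputs. Exponential lower bounds for one hidden layer are known for other targets [8, 9, 20]. Safran [19] obtains one with unrestricted weights and a compact support of exponential radius.

Discrete element distinctness has approximate degree $\Theta(M^{2/3})$ [2, 3, 4]. Random restrictions in the style of Krause and Pudlák [11], together with a count of monomials, then place the logarithm of its approximate spectral norm between $\Omega(M^{2/3})$ and $O(M^{2/3}\ln M)$. We know of no sharper published estimate. The next two sections show that neither end is the truth.

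## 4 Lower Bound for Arbitrary Activations and Weights

### 4.1 Provable Lower Bound

**Theorem 1.** *There is an absolutely continuous probability measure $\mu$ on $[0,6M^5]^M$ with the following property. If $g$ is any element distinctness function and a network (1) satisfies $\mathbb E_\mu(f-g)^2\le1/300$, then $N\ge\exp(\Omega(\gamma_M))$.*

Theorem 1 applies in particular to $g^*$ and to the firing probability of the neuron in Section 3. It is deduced in Appendix B from the following discrete statement, which is proved in Appendix A.

**Theorem 2.** *Let $Q=M^3$. Suppose that $F:\mathbb Z_Q^M\to[-2,2]$ is at most $1/8$ on inputs without a collision and at least $3/8$ on inputs with one. Then $\|F\|_A\ge\exp(\Omega(\gamma_M))$.*

**Key Ideas of the Lower Bound.** Suppose that $\ln\|F\|_A$ is about $d$. We draw the inputs independently from a random measure whose atoms have mass $y$, and approximate the mean of $F$ by a polynomial $P(y)$. Since $F$ detects collisions, $P$ changes by a constant between $y=0$ and $y=O(M^{-2})$.

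The first new step represents $P(y)$ at *complex* $y$ as an expectation over about $n=d\ln M$ random atoms with complex masses. The second splits this random measure into a diffuse part and a part with polynomially small Fourier coefficients. The diffuse part increases the bound on $F$ by a factor $e^{O(d^2/n)}$, and the other part by a factor $e^{O(d/\ln M)}$.

Hence $P$ behaves like a polynomial of degree $d/\ln M$ on an interval of length about $1/n$. Markov's inequality (P1) then gives $d^3/\ln M=\Omega(M^2)$.

### 4.2 Discussions about the Lower Bound

Studying a polynomial in the collision rate goes back to Aaronson and Shi [2], and our real family is a Poisson version of Zhandry's small-range distributions [23]. Lemma 2 is a form of the extremal function of the simplex [5, 15]. Lemma 3 adapts the duality proofs of the dense model theorem [10, 18]. The passage from networks to spectral norms uses the fact that polynomial projection on a ball preserves ridge functions [14, 17].

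Theorem 2 also has a consequence for communication. Suppose two parties hold $a,b\in\mathbb Z_Q^M$ and must decide, with error $1/8$, whether $a+b$ has a collision. The acceptance matrix of a $q$-qubit protocol has factorization norm $2^{O(q)}$, even with shared entanglement [13]. Averaging over the shifts $(a+t,b-t)$ gives a matrix $F(a+b)$. Its factorization norm is at least its normalized trace norm, which is $\|F\|_A$. Hence $q=\Omega(\gamma_M)$, which exceeds the quantum query complexity $\Theta(M^{2/3})$. An overhead of communication over queries was first exhibited, for a different function, in [7].

## 5 Matching Upper Bound for Sigmoidal Networks

### 5.1 Constructive Upper Bound

**Theorem 3.** *Fix $\epsilon>0$ and a sigmoid $\sigma$. For all sufficiently large $M$ and all $R\ge1$, some $\sigma$-network $f$ of width at most $R^2\exp(C_\epsilon\gamma_M)$ satisfies $|f-g^*|\le\epsilon$ on $[0,R]^M$.*

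Theorem 3 shows that the exponent in Theorem 1 cannot be improved. It concerns $g^*$, and other element distinctness functions may be harder because of their values on $1<\Delta<2$.

**Corollary.** *For every sigmoid $\sigma$, the least width of a $\sigma$-network that approximates $g^*$ within $1/20$ uniformly on $[0,6M^5]^M$ is $\exp(\Theta(\gamma_M))$. The same holds for mean square error $1/300$ under the measure of Theorem 1.*

Appendix D deduces Theorem 3 from the next statement, which is proved in Appendix C.

**Theorem 4.** *There are an absolute constant $c>0$ and functions $F:\mathbb Z^M\to[0,1]$ with $\|F\|_A\le\exp(O(\gamma_M))$, such that $F\le2/M$ on inputs without a collision and $F\ge c$ on inputs with one.*

**Key Ideas of the Upper Bound.** We hash the values into $B\approx\ln^4M$ cells. If the cells are evenly filled, we can test each cell for a collision and combine the answers by a polynomial of degree about $\sqrt B$. The total degree is
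$$D\approx\sqrt B\,(M/B)^{2/3}\approx\gamma_M/\ln M,$$
so the spectral norm is $M^{O(D)}=e^{O(\gamma_M)}$.

This polynomial is huge on overfull cells, and we repair that by exponential damping. Approximating the damping takes degree about $DB^{1/4}\approx\gamma_M$, so each unit of this degree may cost only a constant factor in norm. We achieve this by arranging that the cells of every monomial form a thin subtree, and by amplifying their mass level by level along that subtree.

### 5.2 Discussions about the Upper Bound

Inside a cell we use the following result as a black box.

**Theorem 5** (Sherstov [21, Theorem 1.2], case $k=2$). *A function given by a 2-DNF formula on the Boolean vectors of Hamming weight at most $n$ is approximated there within $1/3$ by a polynomial of degree $O(n^{2/3})$, regardless of the number of variables.*

The extrapolation in Lemma 7, the approximate reciprocal in Lemma 10, and the plan of approximating a product of cell functions as a whole also follow techniques of [21]. Recursive amplification with summable losses is due to Aaronson and Ambainis [1]. We apply it twice, in opposite directions along the same tree, in Lemmas 8 and 9.

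## 6 Conclusions

For one hidden layer and a linear output, the cost of approximating element distinctness is $\exp(\Theta(M^{2/3}\ln^{1/3}M))$, although a single spiking neuron solves the task. In this architecture the linear bound of [16, 24] can be raised to that order, and no further by an argument that covers all element distinctness functions. Neither unusual activations nor large weights change the order of the exponent. The measure in Theorem 1 comes from a separation argument, and an explicit description of it would be of interest.

# Appendix

The discrete statements are proved before the theorems that use them. Symbols introduced in one part of the appendix are local to that part.

## A Full Proof for Theorem 2

Let $G=\mathbb Z_Q$, let $U$ be its uniform distribution, and let $\delta_v$ be the point mass at $v$. For a complex measure $\rho$ on $G$, write
$$\rho(\phi)=\sum_v\rho(v)\phi(v),\qquad \hat\rho(a)=\sum_v\rho(v)\,\mathrm e(av/Q),\qquad \|\rho\|_*=\max_{a\ne0}|\hat\rho(a)|.$$
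Set $W=\max(1,\|F\|_A)$ and
$$d=\lceil\log_2W+M^{2/3}\rceil,\qquad n=d\ln M,\qquad k=d/\ln M=d^2/n,\qquad \eta=M^{-1/10}.$$
It suffices to prove $d=\Omega(\gamma_M)$, so assume $d\le M$.

Expand $F(x)=\sum_\xi F_\xi\,\mathrm e(\xi^\top x/Q)$, and let $|\xi|$ count the nonzero entries of $\xi$. Define
$$p(\rho)=\sum_{|\xi|\le d}2^{-|\xi|}F_\xi\prod_{i:\,\xi_i\ne0}\hat\rho(\xi_i).$$
This is a polynomial of degree at most $d$ in $\rho$, and it is real on real measures. For a probability measure $\rho$, the untruncated sum is the mean of $F$ on independent samples from $(\rho+U)/2$. The omitted terms total at most $W2^{-d}=o(1)$. Therefore
$$p(\rho)=\mathbb E_{x\sim((\rho+U)/2)^M}F(x)+o(1),\qquad |p(\rho)|\le3\tag{2}$$
for probability measures. For all complex measures,
$$|p(\rho)|\le 2^d\max(1,\|\rho\|_*)^d.\tag{3}$$

**Lemma 2.** *If $\rho$ is a complex measure of total mass 1, then $|p(\rho)|\le3\exp\big(d\sqrt{2(\|\rho\|_1-1)}\big)$.*

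*Proof.* Write $\rho(v)=(a_v+\mathrm ib_v)^2$ with real vectors $a,b$. Total mass 1 means $a\perp b$ and $|a|^2-|b|^2=1$. Hence $a=(\cosh\tau)\,u$ and $b=(\sinh\tau)\,u'$ for some orthonormal $u,u'$ and some $\tau\ge0$.

For real $\theta$, the measure $\rho_\theta(v)=(u_v\cos\theta+u'_v\sin\theta)^2$ is a probability measure. So $p(\rho_\theta)$ is a trigonometric polynomial of degree at most $2d$ bounded by 3. Since $\rho=\rho_{\mathrm i\tau}$, (P3) gives $|p(\rho)|\le3e^{2d\tau}$. Finally, $\|\rho\|_1=\cosh2\tau\ge1+2\tau^2$. $\square$

For $z\in\mathbb C$, let $\psi(z)=|z|^2/4$ if $|z|\le2$, and $\psi(z)=|z|-1$ otherwise. This function is convex, and $\psi(\lambda z)\le\max(1,|\lambda|^2)\psi(z)$. For real $a\ge1/2$,
$$|a+z|-a-\operatorname{Re}z\le\min(|z|^2,2|z|)\le8\psi(z).\tag{4}$$
For a measure $h$, put $H(h)=\mathbb E_{v\sim U}\psi(Qh(v))$. For a probability measure $\nu$, define
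$$\mathcal E(\nu)=\min\{H(h):\ h\text{ real},\ h(G)=0,\ \|\nu-U-h\|_*\le\eta\}.$$

**Lemma 3.** *Let $0\le w_i\le1/n$ and $\sum_iw_i\le1$. Let $\nu=U+\sum_iw_i(\delta_{v_i}-U)$ with independent uniform $v_i$. Then $\mathbb E\,e^{n\mathcal E(\nu)}\le e^k$.*

*Proof.* For real $h$ we have $H(h)=\max_\phi[h(\phi)-U(\phi^2)]$, where $\phi$ ranges over functions $G\to[-1,1]$. Write $\phi_a$ for the Fourier coefficients of $\phi$. The minimax theorem gives
$$\mathcal E(\nu)=\max_\phi\Big[(\nu-U)(\phi)-U(\phi^2)-\eta\sum_{a\ne0}|\phi_a|\Big].$$
The maximum is nonnegative, so a maximizer has $\|\phi\|_A\le3/\eta$.

Such a $\phi$ is $6/\eta$ times a convex combination of the $4Q$ functions $\pm\cos(2\pi av/Q)$ and $\pm\sin(2\pi av/Q)$. By Hoeffding's inequality and a union bound over $v$, some rescaled average of $O(\eta^{-4}\ln Q)$ of these functions is within $\eta$ of $\phi$ everywhere. Clip these averages to $[-1,1]$. We obtain a family $\mathcal N$, independent of $\nu$, with $\ln|\mathcal N|=O(\eta^{-4}\ln^2Q)$ and
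$$\mathcal E(\nu)\le4\eta+\max_{\phi\in\mathcal N}\big[(\nu-U)(\phi)-U(\phi^2)\big].$$

If $|Y|\le1$, then $\mathbb Ee^{Y-\mathbb EY}\le e^{\mathbb EY^2}$. Apply this to $Y=nw_i\phi(v_i)$ and use $\sum_in^2w_i^2\le n$. For each $\phi$ this gives $\mathbb E\exp(n[(\nu-U)(\phi)-U(\phi^2)])\le1$. Hence
$$\mathbb Ee^{n\mathcal E(\nu)}\le e^{4\eta n}|\mathcal N|.$$
Both $\eta n$ and $\ln|\mathcal N|$ are $o(k)$, because $n=k\ln^2M$ and $k\ge M^{2/3}/\ln M$. $\square$

**Lemma 4.** *Let $\nu_1,\dots,\nu_4$ be probability measures, let $\mathcal E=\sum_j\mathcal E(\nu_j)$, and let $|z_j|\le2$. Then*
$$\Big|p\Big(U+\sum_jz_j(\nu_j-U)\Big)\Big|\le\exp\big(18d\sqrt{\mathcal E}+O(k)\big).$$

*Proof.* Write $\nu_j-U=h_j+r_j$, where $h_j$ attains $\mathcal E(\nu_j)$. Define the polynomial
$$\Phi(s)=p\Big(U+\sum_jz_jh_j+\sum_js_jr_j\Big),\qquad s\in\mathbb C^4 .$$
We must bound $\Phi(z)$.

For $s\in[0,1/8]^4$, the argument of $p$ equals $\sum_js_j\nu_j+aU+h$, where $a=1-\sum_js_j\ge1/2$ and $h=\sum_j(z_j-s_j)h_j$. Since $h(G)=0$, inequality (4) bounds its $\ell_1$ norm by $1+8H(h)$. Convexity and scaling give $H(h)\le\frac{81}4\mathcal E$. Lemma 2 now yields
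$$|\Phi(s)|\le3e^{18d\sqrt{\mathcal E}}\qquad\text{on }[0,1/8]^4 .$$
If all $|s_j|\le1/\eta$, the argument of $p$ has $\|\cdot\|_*\le20$, so (3) gives $|\Phi(s)|\le40^d$.

We interpolate between these bounds. Suppose a univariate polynomial $u$ satisfies $|u|\le A$ on $[0,1/8]$, where $A\ge1$, and $|u|\le40^d$ on $|s|\le1/\eta$. Let $\mathsf G$ be the Green function of $\mathbb C\setminus[0,1/8]$ with pole at infinity, so that $\mathsf G(s)=\ln|s|+O(1)$ for large $s$. The maximum principle gives, for $|s|\le2$,
$$\ln|u(s)|\le\ln A+d\ln40\cdot\frac{\mathsf G(s)}{\min_{|s'|=1/\eta}\mathsf G(s')}=\ln A+O(k).$$
Apply this to the four coordinates of $\Phi$ in turn. $\square$

Let $\partial_v$ be differentiation in the direction $\delta_v-U$, and put $K_m=\mathbb E_{v\sim U}\partial_v^m$. These operators commute, lower the degree, and satisfy $K_1=0$. Thus
$$P(y)=\Big[\exp\Big(\sum_{m\ge2}\frac{y^{m-1}}{2\,m!}K_m\Big)p\Big](U)$$
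is a real polynomial with $P(0)=p(U)$.

**Lemma 5.** *Let $y_1=1/(2n)$. Then $|P|\le4$ on $[0,y_1]$, and $|P|\le e^{O(k)}$ on the complex disc $|y|\le y_1$.*

*Proof.* Let $\mathfrak m$ be a finite positive measure on $\mathbb C$ with compact support. Let $(w_i,v_i)_{i\le X}$ be a Poisson process of intensity $\mathfrak m\otimes U$, and put
$$\rho=U+\sum_{i\le X}w_i(\delta_{v_i}-U).$$
Translation by $w(\delta_v-U)$ acts on polynomials as $e^{w\partial_v}$. Summing over the Poisson count gives
$$\mathbb Ep(\rho)=\Big[\exp\Big(\sum_{m\ge2}\frac{\int w^m\,d\mathfrak m}{m!}K_m\Big)p\Big](U).$$
So $\mathbb Ep(\rho)=P(y)$ whenever $\int w^m\,d\mathfrak m=y^{m-1}/2$ for all $m\ge2$. We use two such measures.

1. For $0<y\le y_1$, take the point mass of size $\lambda=1/(2y)\ge n$ at $w=y$.
2. For complex $|y|\le y_1$, take the measure on the circle $w=e^{\mathrm i\theta}/n$ with density
$$\frac n{2\pi}\Big(1+\operatorname{Re}\sum_{m\ge2}(ny)^{m-1}e^{-\mathrm im\theta}\Big).$$
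This density is nonnegative because $|ny|\le1/2$. Its total mass is $\lambda=n$.

In both cases $\|\rho\|_*\le X/\lambda$ and $d/\lambda\le0.1$. By (3), the event $X>2\lambda$ contributes at most
$$2^d\,\mathbb E\big[e^{dX/\lambda}e^{(X-2\lambda)/2}\big]\le2^d\exp\big((e^{0.6}-2)\lambda\big)=o(1).\tag{5}$$

In the first case, $\rho$ is a probability measure when $X\le2\lambda$. Together with (2), this proves the real bound.

In the second case, condition on $X\le2n$ and on the $w_i$. Write $nw_i=\sum_{j=1}^4\mathrm i^jt_{ij}$ with $t_{ij}\in[0,1]$. Then
$$\rho=U+\sum_j2\mathrm i^j(\nu_j-U),\qquad \nu_j=U+\sum_i\frac{t_{ij}}{2n}(\delta_{v_i}-U).$$
Apply Lemma 4 and the inequality $18d\sqrt{\mathcal E}\le324k+n\mathcal E/4$. By Hölder's inequality and Lemma 3, $\mathbb Ee^{n\mathcal E/4}\le e^k$. This proves the complex bound. $\square$

**Finishing the proof of Theorem 2.** By Lemma 5 and Cauchy's estimates, a Taylor polynomial of degree $O(k)$ is within $o(1)$ of $P$ on $[0,y_1/2]$. Applying (P1) to it gives
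$$|P(y)-P(0)|\le O(k^2ny)+o(1)\qquad\text{for }0\le y\le y_1/2.\tag{6}$$

Uniform inputs collide with probability $o(1)$, so $P(0)\le1/8+o(1)$.

Now take $y=3000/M^2\le y_1/2$ and use the first Poisson representation. With probability $1-o(1)$ we have $1/4\le yX\le1$. A sample from $(\rho+U)/2$ then selects one of the $X$ atoms, uniformly, with probability at least $1/8$. So with probability $1-o(1)$, at least $M/10$ samples select an atom. Since $X\le M^2/3000$, the probability that they all select different atoms is at most $e^{-10}$. By (2) and (5), $P(y)\ge1/3$.

Hence (6) forces $k^2n=\Omega(M^2)$. As $k^2n=d^3/\ln M$, we obtain $d=\Omega(\gamma_M)$. $\square$

## B Full Proof for Theorem 1

Let $R=M^5$. We construct $\mu$ on $\mathcal B(3R)$. Translating by $(3R,\dots,3R)$ afterwards preserves both $\Delta$ and the class of networks.

Put $D=2M^2R^2$ and $\pi(u)=c_0(1-|u|^2/(25R^2))^{D/2}$. Let $\kappa=\pi\mathbf 1_{\mathcal B(1/2)}$, with $c_0$ chosen so that $\kappa$ is a probability density. Let $\beta$ be uniform on $\mathcal B(R)$, let $\phi$ be the square root of its density, and let $\tau=\phi*\phi$. Two balls of radius $R$ at distance $|x|\le R$ share a ball of radius $R-|x|$, so
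$$1-M|x|/R\le\tau(x)\le1.\tag{7}$$
Finally, let $\mu_1=\beta*\beta*\kappa$, and let $\mu_2$ be uniform on $\mathcal B(3R)$.

**Lemma 6.** *Suppose that a network $f$ of width $N$ has norm at most 2 in both $L^2(\mu_1)$ and $L^2(\mu_2)$. Then some real function $F$ on $\mathbb R^M$ satisfies*
$$\|F\|_A\le3\sqrt{N(D+1)},\qquad \sup|F-\tau\cdot(f*\kappa)|=o(1).$$

*Proof.* Let $q$ be the projection of $f$ in $L^2(\mu_2)$ onto polynomials of degree at most $D$.

For a unit vector $w$, the slice $w^\top x=t$ of $\mathcal B(3R)$ is a ball of squared radius $9R^2-t^2$. Its odd centered moments vanish. So the average over this slice of a polynomial of degree at most $D$ is a polynomial in $t$ of degree at most $D$. It follows that the projection of $\sigma_k(w_k^\top x)$ is a polynomial in $w_k^\top x$. Thus $q$, and also $q_1=q*\kappa$, is a sum of $N$ ridge polynomials of degree at most $D$.

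Let $|x|\le2R$. Since $f-q$ is orthogonal to $\pi(x-\cdot)$,
$$|(f-q)*\kappa(x)|\le2\operatorname{vol}\mathcal B(3R)\sup_{1/2\le|u|\le5R}\pi(u)\le2(12R)^M\left(\frac{1-1/(100R^2)}{1-1/(400R^2)}\right)^{D/2}=o(1).$$
Here we bounded $c_0$ by integrating $\pi$ over $\mathcal B(1/4)$. By Jensen's inequality, $q_1$ therefore has norm at most 3 in $L^2(\beta*\beta)$.

The kernel $K(z,z')=\phi(z)\phi(z')q_1(z+z')$ has rank at most $N(D+1)$ and Hilbert–Schmidt norm at most 3. Its singular value decomposition $K=\sum_js_j\,a_j\otimes b_j$ thus has $\sum_js_j\le3\sqrt{N(D+1)}$. The decomposition holds pointwise, since $a_j$ and $b_j$ are polynomials times $\phi$. Hence
$$F(x):=\tau(x)q_1(x)=\int K(z,x-z)\,dz=\sum_js_j\,(a_j*b_j)(x).$$
Plancherel's theorem and the Cauchy–Schwarz inequality give $\|a_j*b_j\|_A\le1$. As $\tau$ vanishes outside $\mathcal B(2R)$, both claims follow. $\square$

**Finishing the proof of Theorem 1.** Let $Q=M^3$, and let $W_0=\exp(\Omega(\gamma_M))$ be the bound in Theorem 2. On the finite set
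$$\mathcal X=\{3z:\ z\in\mathbb Z^M,\ |z_i|\le Q\},$$
let $E$ be the indicator of having a collision.

No real $F$ with $\|F\|_A<W_0$ is within $1/8$ of $E$ throughout $\mathcal X$. Otherwise, apply Lemma 1(b) to $F(3\,\cdot)$. Distinct residues have distinct lifts, and two equal residues have equal lifts with probability at least $1/2$. The resulting function would contradict Theorem 2.

These functions $F$ form a convex set. Separate it from the open sup-norm ball of radius $1/8$ about $E$, and take the normalized absolute value of the separating functional. This gives a probability measure $\mu_0$ on $\mathcal X$ such that
$$\mathbb E_{\mu_0}|F-E|\ge1/8\qquad\text{whenever }\|F\|_A<W_0.\tag{8}$$
Set $\mu=(\mu_0*\kappa+\mu_1+\mu_2)/3$.

If $\mathbb E_\mu(f-g)^2\le1/300$, then $f-g$ has $L^2$ norm at most $1/10$ under each component, so Lemma 6 applies. Every element distinctness function satisfies $g*\kappa=E$ on $\mathcal X$. Hence $\mathbb E_{\mu_0}|f*\kappa-E|\le1/10$.

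By (7), $\tau=1-o(1)$ on $\mathcal X$. The function of Lemma 6 therefore has $\mathbb E_{\mu_0}|F-E|\le1/10+o(1)$. Now (8) gives $9N(D+1)\ge W_0^2$, and $D=2M^{12}$. $\square$

## C Full Proof for Theorem 4

We first work on $\mathbb Z_Q^s$, where $s$ is large and $Q\in[s,s^7]$ is a power of 30. Put $\ell=\ln s$, let $B$ be the least power of 30 with $B\ge\ell^4$, and set
$$n=\lceil s/B\rceil,\qquad L=\lceil\log_2\ln\ell\rceil .$$
A *cell of level $j$* is a residue class modulo $30^j$, for $0\le j\le L$. A *leaf* is a residue class modulo $B$. For $C\subseteq\mathbb Z_Q$, let $m_C(x)$ be the fraction of coordinates of $x$ lying in $C$. If $C$ is a union of $t$ cells or leaves, then $\|m_C\|_A\le t$.

Call $x$ *balanced* if $m_C(x)\le2\cdot30^{-L}$ for every cell $C$ of level $L$. Call $x$ *good* if it has exactly one collision and
$$\sum_{\text{leaves }c}(m_c(x)-1/B)^2\le s^{-0.9}.$$
A good input has $m_c\le2/B$ for every leaf, so it is balanced.

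**Lemma 7.** *There is an integer $r=\Theta(n^{2/3})$ such that each leaf $c$ has real functions $\phi_{c,0},\dots,\phi_{c,r}$ with the following properties. Put $t_c=sm_c/n$ and $\Phi_c=\sum_j\phi_{c,j}e^{-jt_c}$.*

*(a) $\|\phi_{c,j}\|_A\le s^{O(r)}$ and $|\phi_{c,j}|\le e^{O(r)}(1+jt_c/r)^r$.*

*(b) All $\phi_{c,j}$ vanish if no repeated value lies in $c$.*

*(c) $\Phi_c$ is within $e^{-\Omega(n)}$ of $[0,1]$. If a repeated value lies in $c$, then $\Phi_c\ge e^{-2t_c}/25-e^{-\Omega(n)}$.*

*Proof.* Consider Boolean $s\times Q$ matrices $y$ of weight at most $n$. Apply Theorem 5 to the formula saying that some column contains two ones. Average the approximant over row and column permutations, and call the result $\varphi_1$.

On partial permutation matrices of weight $t$, the value of $\varphi_1$ depends only on $t$. Restricting to diagonal matrices shows that this value is a polynomial $\varphi_0(t)$ of no larger degree. Let $\varphi$ be the multilinear reduction of
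$$\big(\tfrac35(\varphi_1(y)-\varphi_0(|y|))\big)^2 .$$
It has degree at most $r=\Theta(n^{2/3})$ and vanishes on all partial permutation matrices. For $|y|\le n$ it lies in $[0,1]$, and it is at least $1/25$ when the formula holds. Möbius inversion bounds its coefficients by $2^r$.

For an arbitrary Boolean $y$, split its ones into at most $1+2r|y|/n$ groups of size at most $\lfloor n/r\rfloor$. As a function of the group indicators, $\varphi$ is bounded by 1 whenever at most $r$ groups are present. Its multilinear coefficients in these indicators are again at most $2^r$. Counting monomials gives
$$|\varphi(y)|\le\big(4e(1+|y|/n)\big)^r\le e^{O(r)}e^{r|y|/n}.\tag{9}$$

Now put $y_{iv}=\mathbf 1[x_i=v\in c]$, so that $|y|=nt_c$. Let $\phi_{c,j}(x)$ be the homogeneous part of degree $j$ of $\varphi$, evaluated at $y$. Counting monomials proves the norm bound in (a).

For $\vartheta\in[0,1]$, the sum $\sum_j\vartheta^j\phi_{c,j}$ is the mean of $\varphi$ after each one in $y$ is kept independently with probability $\vartheta$. This proves (b). The number $X$ of ones kept satisfies $\mathbb Ee^{aX}\le\exp((e^a-1)\vartheta nt_c)$ for $a\ge0$.

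For $\vartheta\le\min(1,1/t_c)$, inequality (9) bounds this mean by $e^{O(r)}$. Then (P2) gives $|\phi_{c,j}|\le e^{O(r)}\max(1,t_c)^j$. Since $t^{j/r}\le1+jt/r$, this proves (a).

For $\vartheta=e^{-t_c}$ we have $\mathbb EX\le n/e$, so
$$\mathbb E[e^{rX/n};\,X>n]\le e^{r-n}\,\mathbb Ee^X\le e^{r-n/e}.$$
Thus the event $X>n$ has probability $e^{-\Omega(n)}$ and contributes $e^{-\Omega(n)}$ to $\Phi_c$. A fixed colliding pair is kept with probability $e^{-2t_c}$, which proves (c). $\square$

Call a set of leaves *thin* if it is contained in at most $6^j$ cells of level $j$, for every $j\le L$.

**Lemma 8.** *There is a multilinear polynomial $\mathcal R(b)=\sum_Jr_J\prod_{c\in J}b_c$, with one variable per leaf and degree at most $\kappa=\Theta(\sqrt B)$, whose monomials are all thin. It maps $\{0,1\}^B$ into $[0,1]$, vanishes at 0, and is at least $1/40$ at each unit vector. Moreover, $\sum_J|r_J|\le3^B$.*

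*Proof.* The polynomial $A_k(t)=(1-T_k(1-2t))/2$ maps $[0,1]$ into itself. The bounds $|T_k'|\le k^2$ and $|T_k''|\le k^4/3$ on $[-1,1]$ give
$$k^2t(1-k^2t)\le A_k(t)\le k^2t .$$
Let $k_0=\lfloor6^{-L}\sqrt B/4\rfloor$ and $\kappa=6^Lk_0$, so that $1/25\le\kappa^2/B\le1/16$.

At a cell of level $L$, apply $A_{k_0}$ to the average of its leaf variables. At each coarser cell, apply $A_6$ to the average of the outputs of its 30 children. Let $\mathcal R$ be the multilinear reduction of the output at level 0. By induction on the levels, its monomials are thin and have size at most $\kappa$.

At a unit vector, the nonzero output at level $j$ is at most $a_j=(5/6)^j\kappa^2/B$. The output at level 0 is at least
$$a_0\prod_j(1-a_j)\ge a_0(1-6a_0)\ge1/40 .$$
Finally, $|r_J|\le2^{|J|}$ by Möbius inversion. $\square$

**Lemma 9.** *For each thin set $J$ there is a function $S$ on $\mathbb Z_Q^s$ with*
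$$0\le S\le4^L,\qquad S\sum_{c\in J}m_c\le1,\qquad \|S\|_A\le e^{O(2^L)},$$
*and with $S\ge4^L/25$ on balanced inputs.*

*Proof.* Let $J_j$ be the union of the cells of level $j$ that contain leaves of $J$. These sets decrease with $j$. Define
$$S_0=1,\qquad a_j=S_{j-1}m_{J_j},\qquad S_j=4(1-a_j)S_{j-1},\qquad S=S_L .$$
Inductively $0\le a_j\le1$, because $a_{j+1}\le S_jm_{J_j}=4a_j(1-a_j)\le1$. This gives the first two claims.

The numbers $N_j=\max(1,\|S_j\|_A)$ satisfy $N_j\le8\cdot6^jN_{j-1}^2$. Hence $\ln N_L\le2^L\sum_j2^{-j}\ln(8\cdot6^j)=O(2^L)$.

On a balanced input, $m_{J_j}\le2\cdot5^{-j}$, so $a_j\le\frac12(4/5)^j$. Therefore
$$S/4^L=\prod_j(1-a_j)\ge\exp\Big(-1.3\sum_ja_j\Big)\ge e^{-2.6}>1/25.\qquad\square$$

**Lemma 10.** *Fix $A\ge1$. For every integer $D$ and real $1\le K\le D$ there is a real polynomial $q(u,\omega)$ of total degree $O(D\sqrt K)$, with absolute coefficient sum $e^{O(D\sqrt K)}$, such that for $u\in[0,1]$,*
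$$(1+Ku)^D\,\big|q(u,\omega)-e^{-DKu/(1-\omega)}\big|\le e^{-AD}\qquad(0\le\omega\le0.96),$$
$$(1+Ku)^D\,|q(u,\omega)|\le e^{O(D)}\qquad(0\le\omega\le1).$$
*The implied constants depend only on $A$.*

*Proof.* Define $\tau>0$ by $\sinh^2\tau=1/K$, so that $\tau=\Theta(K^{-1/2})$. Let $m=\lceil2/\tau\rceil$ and
$$b(u)=\frac{1-T_m(1-2u)/\cosh(2m\tau)}{1+Ku}.$$
The numerator vanishes at $u=-1/K$, so $b$ is a polynomial.

Write $u=\sin^2(\theta/2)$ and consider the region $|\operatorname{Im}\theta|\le\tau$, $|\omega|\le0.98$. There $|T_m(1-2u)|\le\cosh(m\tau)$, which gives
$$\tfrac12\le|(1+Ku)b(u)|\le\tfrac32.\tag{10}$$
Also $\sqrt K\sin(\theta/2)=t+\mathrm it'$ with real $t$ and $|t'|\le1$. The number $\zeta=1/(1-\omega)$ has $\operatorname{Re}\zeta\ge1/2$ and $|\zeta|\le50$. Hence
$$|(1+Ku)e^{-K\zeta u}|\le(2+t^2)\,e^{-t^2/2+100|t|+50}=O(1).$$
So $b(u)^{-D}e^{-DK\zeta u}$ is analytic and bounded by $e^{O(D)}$ in this region. By Cauchy's estimates it has an expansion
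$$\sum_{i,j\ge0}c_{ij}\,T_i(1-2u)\,\omega^j,\qquad|c_{ij}|\le e^{O(D)}e^{-i\tau}\,0.98^{-j}.$$

Truncate at $i\le CD/\tau$ and $j\le CD$, and multiply by $b(u)^D$ to obtain $q$. Note that $1/\tau=e^{O(D)}$. For sufficiently large $C=C(A)$, summing geometric series and using (10) gives both displayed bounds. The coefficient bound follows from (P2). $\square$

**Lemma 11.** *There is $F_s:\mathbb Z_Q^s\to[0,1]$ with $\|F_s\|_A\le e^{O(\gamma_s)}$ that vanishes on inputs without a collision and is at least an absolute constant $c_1>0$ on good inputs.*

*Proof.* Put
$$D=\kappa r=\Theta(s^{2/3}\ell^{-2/3}),\qquad K_0=\frac s{\kappa n}=\Theta(\ell^2),\qquad K=K_0/4^L .$$
Then $1\le K\le D$ and $D\ell=\Theta(\gamma_s)$.

*The exact function.* Consider $\mathcal R(\Phi)$, where $\Phi=(\Phi_c)_c$. By multilinearity and Lemma 7(c),
$$|\mathcal R(\Phi)|\le\prod_c(|\Phi_c|+|1-\Phi_c|)\le1+o(1).$$
On a good input, only one $\Phi_c$ is nonzero and its leaf has $t_c\le2$. So there $\mathcal R(\Phi)\ge e^{-4}/1000-o(1)$.

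Expanding gives
$$\mathcal R(\Phi)=\sum_{J,\ (j_c)_{c\in J}}r_J\,\Pi\,e^{-DK_0z},\qquad \Pi=\prod_{c\in J}\phi_{c,j_c},\qquad z=\sum_{c\in J}\frac{j_c}r\,m_c .\tag{11}$$
The sum of $|r_J|$ over all terms is at most $3^B(r+1)^B\le e^D$. By Lemma 7(a) and the AM–GM inequality,
$$\|\Pi\|_A\le e^{O(D\ell)},\qquad|\Pi|\le e^{O(D)}(1+K_0z)^D.\tag{12}$$

*Replacing the exponentials.* For each term take $S$ from Lemma 9, and set $u=Sz$ and $\omega=1-S/4^L$. Both lie in $[0,1]$. Both have spectral norm $e^{O(2^L)}$, since $\|z\|_A\le\kappa$ and $\ln\kappa=O(2^L)$. With $q$ from Lemma 10,
$$\|q(u,\omega)\|_A\le\exp\big(O(D\sqrt K\,2^L)\big)=e^{O(D\ell)}.$$
Let $\widetilde F$ be (11) with each exponential replaced by $q(u,\omega)$. Then $\|\widetilde F\|_A\le e^{O(\gamma_s)}$. By Lemma 7(b), $\widetilde F$ vanishes on inputs without a collision.

On balanced inputs, $\omega\le0.96$ and $K_0z=Ku/(1-\omega)\le25Ku$. For a large enough absolute constant $A$, Lemma 10 and (12) give $\widetilde F=\mathcal R(\Phi)+o(1)$ there. On all inputs $z\le1$, so $|\widetilde F|\le e^{O(D\ln\ell)}$.

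*Suppressing unbalanced inputs.* Let $V=\sum_C(m_C-30^{-L})^2\in[0,1]$, summed over cells of level $L$. Put
$$\chi=(1-V)^E,\qquad E=\lceil900^LD\ln^2\ell\rceil .$$
Since $900^L=(\ln\ell)^{O(1)}$, we have $E\le s^{2/3}$. The function $\sum_Cm_C^2$ is an average of congruence indicators, so $\|\chi\|_A\le3^E$.

On unbalanced inputs, $V\ge900^{-L}$. Hence $\chi\le e^{-D\ln^2\ell}$ and $\chi\widetilde F=o(1)$ there. On good inputs, $V\le Bs^{-0.9}$, so $\chi=1-o(1)$. Therefore $F_s=(\chi\widetilde F)^2/4$ has all the required properties. $\square$

**Finishing the proof of Theorem 4.** For each $s\in\{2,4,8,\dots\}$ with $s\le M$, we construct a function $F'_s:\mathbb Z^s\to[0,1]$.

If $s<\sqrt M$, let
$$F_s'(z)=1-\prod_{j\le s}\Big(1-\sum_{i<j}\mathbf 1[z_i=z_j]\Big).$$
The first repeated coordinate makes the product vanish, so this is the exact collision indicator. Its norm is at most $1+s!$.

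If $s\ge\sqrt M$, fix a power $Q$ of 30 in $[M^3,30M^3)$. Choose $\alpha,\beta$ independently and uniformly in $[0,Q)$, and let
$$Y_i=\operatorname{rd}(\alpha z_i+\beta)\bmod Q,\qquad F_s'(z)=\mathbb EF_s(Y).$$
Lemma 1(a) gives $\|F_s'\|_A\le e^{O(\gamma_s)}$. If $z_i\ne z_j$, then $(Y_i,Y_j)$ is uniform on $\mathbb Z_Q^2$. Thus $F'_s\le s^2/Q$ on inputs without a collision.

If $z$ has exactly one collision, it survives with probability at least $1/2$, and another appears with probability $o(1)$. Also $\mathbb E\sum_c(m_c(Y)-1/B)^2\le(s+2)/s^2$. So $Y$ is good with probability at least $1/2-o(1)$, and $F_s'(z)\ge c_1/3$.

Let $I_s$ be a uniformly random $s$-subset of $[M]$, and define
$$F(z)=1-\prod_s\big(1-\mathbb EF_s'(z_{I_s})\big).$$
Summing a geometric series in the exponent gives $\|F\|_A\le e^{O(\gamma_M)}$. Without a collision, $F\le\sum_ss^2/Q\le2/M$.

Suppose now that $z$ has a collision. It remains to find $s$ for which the number $X$ of collisions in $z_{I_s}$ equals 1 with constant probability. Let $\lambda_s=\mathbb EX$. If $\lambda_2>1/50$, take $s=2$. Otherwise, note that doubling $s$ multiplies $\lambda_s$ by at most 6, and that the largest $s$ has $\lambda_s\ge1/5$. So some $s$ has $\lambda=\lambda_s\in(1/300,1/50]$.

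Let $p_j$ be the probability that $j$ given indices all lie in $I_s$. Then $p_4\le p_2^2$ and $p_3\le p_2^{3/2}$. If the value $v$ occurs $n_v$ times in $z$, counting disjoint and overlapping pairs gives
$$\mathbb EX(X-1)\le\lambda^2+p_3\sum_vn_v(n_v-1)(n_v-2)\le\lambda^2+(2\lambda)^{3/2}\le\lambda/2 .$$
Therefore $\Pr[X=1]\ge\mathbb EX-\mathbb EX(X-1)\ge1/600$. $\square$

## D Full Proof for Theorem 3

Here implied constants may depend on $\epsilon$. It suffices to reach error $5\epsilon$.

**From integers to spike times.** Fix $1\le a<b\le2$. With $F$ from Theorem 4 and $\beta$ uniform on $[0,1]$, put
$$\Psi_{a,b}(x)=\mathbb EF\big(\operatorname{rd}(2x_1/b+\beta),\dots,\operatorname{rd}(2x_M/b+\beta)\big).$$
This function takes values in $[0,1]$ and is 2-Lipschitz in each coordinate. By Lemma 1(a), its spectral norm is $e^{O(\gamma_M)}$.

If $\Delta(x)\ge b$, the rounded values are distinct, so $\Psi_{a,b}(x)\le2/M$. If $\Delta(x)\le a$, a closest pair is rounded to the same integer with probability at least $(\Lambda*\Lambda)(2a/b)>0$. For a large enough constant $m$, the function $1-(1-\Psi_{a,b})^m$ is therefore at most $\epsilon$ in the first case and at least $1-\epsilon$ in the second.

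Divide $[1,2]$ into $\lceil1/\epsilon\rceil$ equal intervals $[a,b]$ and average these functions. The result $\Psi$ is $O(1)$-Lipschitz in each coordinate and satisfies
$$\sup|\Psi-g^*|\le2\epsilon,\qquad\|\Psi\|_A\le W=e^{O(\gamma_M)}.$$

**From the spectral norm to a network.** This step follows the sampling method of Maurey and Barron [6]. Convolve $\Psi$ with a Gaussian of covariance $M^{-4}I$, and then discard the frequencies with $|\xi|>M^3$. This changes $\Psi$ by at most $O(1/M)+We^{-2\pi^2M^2}=o(1)$. What remains has the form
$$W'\,\mathbb E\cos(2\pi\xi^\top x+\theta),\qquad W'\le W,\quad|\xi|\le M^3 .$$

Replace the expectation by the average of $O(W^2M\ln(RMW))$ independent samples. Both functions are $2\pi M^3W$-Lipschitz. Hoeffding's inequality and a union bound over a grid of spacing $1/(M^4W)$ show that some sample has error at most $\epsilon$ throughout $[0,R]^M$.

On this box the argument of each cosine ranges over an interval of length $O(M^4R)$. A staircase of $O(M^4RW)$ sufficiently steep copies of $\sigma$ approximates the cosine there within $\epsilon/W$. Constants are supplied by neurons with zero input weights. The total error is at most $4\epsilon+o(1)$, and the total width is
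$$O\big(M^5RW^3\ln(RMW)\big)\le R^2e^{O(\gamma_M)}.\qquad\square$$
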